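\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Worst-Case Value of Persuasion in Selling an Item\\ Is Logarithmic under Bounded Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller privately observes the quality of an item and sells it to buyers with one-dimensional types. Types and quality are independent, and valuations are non-decreasing in the type. She can announce the quality and run an optimal auction, or she can persuade, by tailoring what each buyer learns to his report. We ask by what factor persuasion can raise her profit, measured net of her own value for the item.

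The answer depends on the number $d$ of times that a buyer's ranking of two contracts can reverse as his type rises. For $d=1$, which covers the linear model of Fan and Shen, persuasion gains nothing under the usual distributional assumptions. For every fixed $d\ge2$, which covers polynomial valuations of degree $d$, we prove that the worst-case factor is $\Theta(\log\min\{m,K\})$, where $m$ bounds the number of qualities and $K$ the number of types per buyer. The upper bound holds for any number of buyers and needs no regularity. The lower bound needs just one quality whose value is $t^\gamma$ in place of $t$, with $\gamma$ arbitrarily close to $1$. The same law holds for valuations ordered by curvature. For arbitrary non-decreasing valuations, the worst-case factor with $K$ types is $K/4+O(\sqrt K)$.
\end{abstract}

\section{Introduction}

In the optimal auction of \citet{myerson1981}, only the buyers hold private information. Sellers often hold some too, since they know the quality of what they sell. Such a seller can publish the quality and then run the best auction for it. She can also combine the sale with persuasion \citep{kamenica2011}: she collects reports, asks one buyer to buy, and lets him infer only that the quality lies in a set chosen for his report.

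\citet{fan2024} formulate the second approach for valuations $v_i(t_i,q)$ that are non-decreasing in the type $t_i$. They find the optimal mechanism for linear valuations $\alpha(q)t_i$, and they also treat nonlinear valuations under conditions that avoid ironing. Their solutions allocate monotonically in the type at each quality, so the same allocations can be implemented after the quality is announced. In their linear model, full disclosure in fact earns exactly the optimal profit (Proposition~\ref{prop:single}).

This leaves open how much a seller can gain from persuasion. The remaining case, with nonlinear valuations and irregular distributions, is hard for a structural reason. Incentive compatibility no longer forces the allocation to be monotone at each quality, constraints between distant types can bind, and one cannot iron each quality separately. The problem is then a form of multi-item auction design, where the gap between optimal and simple mechanisms can be infinite even with two items \citep{hart2019}.

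\subsection{Our Results}

We call the ratio of the optimal profit to the full-disclosure profit the \emph{value of persuasion}. We bound it through the \emph{crossing number} $d$, the number of times that a buyer's ranking of two contracts can reverse as his type rises. Polynomials of degree $d$ in the type have crossing number at most $d$, however their coefficients depend on the quality.

The table gives the worst case over instances with at most $m$ qualities and at most $K$ types per buyer. In every row, types and quality are independent, valuations are non-decreasing in the type, and the number of buyers and the seller's reserve values are arbitrary.

\begin{center}
\begin{tabular}{lll}
\toprule
Valuations & Worst-case value & Reference\\
\midrule
Crossing number $1$ (finitely many types) & $1$ & Proposition~\ref{prop:single}\\
Crossing number at most $d$, for fixed $d\ge2$ & $\Theta(\log\min\{m,K\})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
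Ordered by curvature & $\Theta(\log\min\{m,K\})$ & Theorems~\ref{thm:lower}, \ref{thm:curv}\\
Arbitrary ($m$ unrestricted) & $K/4+O(\sqrt K)$ & Theorem~\ref{thm:general}\\
\bottomrule
\end{tabular}
\end{center}

The second row is our main result. Its lower bound shows that the equivalence in the linear model is fragile. Persuasion can be worth an arbitrarily large factor when the buyer's value is $t$ at every quality but one, and $t^\gamma$ at that one, for any $\gamma\in(1,2]$. With many buyers who value different qualities, a gap of order $\log K$ arises even with zero reserves.

The upper bound shows that nothing worse can happen at any fixed crossing number. The factor is $O(d\log d\cdot\log\min\{m,K\})$, and it holds even if the seller uses only sequential posted prices after disclosure. When $m$ is finite, the type distributions may be continuous and unbounded. When types and qualities are both continuous and the surplus is at most $H$, the factor for fixed $d$ is $O(\log\log(4nH/\FD))$, where $n$ is the number of buyers and $\FD$ is the full-disclosure profit. This order is also attained (Theorem~\ref{thm:cont}).

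The main new step is a substitute for ironing. We partition the types into chains and reweight each chain so that the revenue curves of all qualities oscillate only a few times along it. A recursion then ensures that the total charge to each quality is a logarithmic multiple of its monopoly profit.

\subsection{Related work}

Our model is that of \citet{fan2024}. \citet{koessler2016} study an informed seller facing one buyer. They show that she generally benefits from the privacy of her information and give conditions under which she does not. \citet{eso2007} give conditions for full disclosure to be optimal when the seller cannot see what she discloses, and \citet{li2017} show that discriminatory disclosure can do better. These papers determine whether there is a gain, while we bound its size. The optimality of full disclosure among public signals is studied by \citet{fu2012}, \citet{yamashita2018} and \citet{agrawal2026}.

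Quantitative comparisons exist in other models. \citet{fu2018} bound the value of concealing a signal that is correlated with a value the buyer already knows. They obtain a factor of $3$ under regularity, ex post participation and non-negative payments. \citet{candogan2023} show that, without transfers, public persuasion can lose a factor equal to the number of types.

\citet{daskalakis2016} connect joint information and auction design to multi-item auctions. Under this connection, full disclosure is separate selling. Separate selling loses a factor $O(\log m)$ for independent items \citep{li2013,yao2015}, but simple mechanisms can lose an unbounded factor for correlated items \citep{briest2015,hart2019}. Our items are perfectly positively correlated. For such values, separate selling is optimal under regularity but not in general \citep{carroll2017}; see also \citet{bergemann2021}. We know of no earlier bound in terms of crossings or curvature, and of no earlier unbounded gap at a fixed crossing number. Borrowed proof techniques are credited where we use them.

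\section{Preliminaries}

There is one item and a set $N=\{1,\dots,n\}$ of risk-neutral buyers with quasi-linear utilities. The seller observes the quality $q\in Q$, drawn from $G$. Buyer $i$ observes his type $t_i\in T_i\subseteq\mathbb R$, drawn from $F_i$. These $n+1$ random variables are independent, and their distributions may have atoms. Buyer $i$'s valuation $v_i(t_i,q)$ is non-decreasing in $t_i$. The seller's own value, or reserve, is $r(q)\in\mathbb R$. The \emph{surplus} from selling to buyer $i$ is
\[
s_i(t_i,q)=v_i(t_i,q)-r(q).
\]
All functions are measurable. Valuations, reserves and payments are integrable, both overall and at each fixed type.

Let $m=|Q|$, and let $K$ be the largest support size of any $F_i$. Either may be infinite. We regard $s_i(t_i)$ as a function of $q$ and write $\ip{f}{g}=\E_q[f(q)g(q)]$. We write $z^+=\max\{z,0\}$, and logarithms are in base $2$. We address two questions:
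\begin{enumerate}
\item For which valuations is full disclosure always optimal?
\item For the other valuations, how much can it lose?
\end{enumerate}

\section{Mechanism Space}

The seller commits to a protocol before observing $q$. By the revelation principle, it suffices to consider direct mechanisms.

\begin{definition}[Mechanism]
A mechanism sells to buyer $i$ with probability $\pi_i(t,q)\ge0$ when the reports are $t$, where $\sum_i\pi_i(t,q)\le1$, and it charges payments. The \emph{interim allocation} $x_i(t_i)$ is the function $q\mapsto\E_{t_{-i}}[\pi_i(t,q)]$. The \emph{net payment} $p_i(t_i)$ is the expected payment of a buyer who reports $t_i$, minus $\ip{r}{x_i(t_i)}$.
\end{definition}

The one-round mechanisms of \citet{fan2024} charge a buyer only when he is asked to buy and accepts, at a price that depends on his own report. Our upper bounds do not need this form. All our lower bounds have it: each report is served with positive probability, so the expected payment can be collected as a price upon purchase.

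\begin{definition}[Full Disclosure]
Let $\FD(q)$ be the optimal expected profit, net of the reserve, when the quality is publicly known to be $q$. The full-disclosure profit is $\FD=\E_q[\FD(q)]$.
\end{definition}

\section{Problem Formulation}\label{sec:form}

A mechanism is \emph{feasible} if it is individually rational and incentive compatible, that is, if for all $i$, $t_i$ and $t_i'$,
\begin{equation}\label{eq:ic}
\ip{s_i(t_i)}{x_i(t_i)}-p_i(t_i)\ \ge\ \max\bigl\{0,\ \ip{s_i(t_i)}{x_i(t_i')}-p_i(t_i')\bigr\}.
\end{equation}
Its profit is $\sum_i\E[p_i(t_i)]$. Let $\OPT$ be the supremum of the profit over feasible mechanisms, so that $\OPT\ge\FD$. The value of persuasion is $\OPT/\FD$.

The objective of \citet{fan2024} is the profit plus $\E[r(q)]$, which the seller obtains without trading. If $r\ge0$, our upper bounds therefore hold for their objective too.

A contract consists of a probability of purchase at each quality and a payment. The utility difference between two contracts, as a function of the type, is a combination of the functions $v_i(\cdot,q)$ and a constant.

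\begin{definition}[Crossing Number]
Let $V_i$ be the linear span of the constant function $1$ and the functions $v_i(\cdot,q)$, $q\in Q$. The valuation $v_i$ has crossing number at most $d$ if no $f\in V_i$ takes non-zero values of alternating sign at $d+2$ increasing types.
\end{definition}

This implies $\dim V_i\le d+1$, because a space of dimension at least $d+2$ can interpolate arbitrary values at some $d+2$ points. In particular, the crossing number is at most $1$ exactly when
\begin{equation}\label{eq:affine}
v_i(t_i,q)=\alpha_i(q)h_i(t_i)+\beta_i(q),\qquad \alpha_i\ge0,\quad h_i\text{ non-decreasing}.
\end{equation}
This is an instance of the single-crossing property for lotteries studied by \citet{kartik2024}. The next proposition answers our first question. Its first part is a restatement of the virtual-value calculation of \citet{fan2024}. The proof is in Appendix~\ref{app:form}.

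\begin{proposition}\label{prop:single}
(i) Suppose that every $v_i$ has the form \eqref{eq:affine}, and that each $h_i(t_i)$ has finite support or a positive continuous density on a compact interval. Then $\OPT=\FD$.

(ii) Suppose that $v$ is strictly increasing in the type and is not of the form \eqref{eq:affine}. Then $\OPT>\FD$ for one buyer with valuation $v$, some distributions on three types and two qualities, and some reserves.
\end{proposition}

\section{The Value of Persuasion}\label{sec:main}

For $A>0$ and integers $B,d\ge1$, define
\[
\Gamma(A,B)=A\,\bigl(2+3\lceil\log B\rceil\bigr),\qquad A_d=(d+2)\lceil\log(4d+4)\rceil .
\]

\begin{theorem}\label{thm:upper}
Suppose that every $v_i$ has crossing number at most $d$ and that $B=\min\{K,m+1\}$ is finite. Then, for any number of buyers, any distributions and any reserves,
\[
\OPT\le\bigl(1+\Gamma(A_d,B)\bigr)\,\FD .
\]
\end{theorem}

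\begin{theorem}\label{thm:lower}
Let $L\ge3$ be an integer.
\begin{enumerate}
\item[(i)] For every $\gamma\in(1,2]$, there is an instance with one buyer, $m=2^L+1$ qualities, $K=L2^L$ positive types and non-negative reserves such that $\OPT\ge(L/32)\,\FD>0$. The valuation is $t^\gamma$ at one quality and $t$ at all the others.
\item[(ii)] There is an instance with finitely many buyers and qualities, $K=L2^L$ positive types and $r\equiv0$ such that $\OPT\ge(L/96)\,\FD>0$. Each $v_i(\cdot,q)$ is one of $0$, $t$ and $t^2$.
\end{enumerate}
\end{theorem}

Every combination of $1$, $t$ and $t^\gamma$ is convex or concave, so these instances have crossing number at most $2$. Together, the theorems give the order $\Theta(\log\min\{m,K\})$ for every fixed $d\ge2$.

We prove Theorem~\ref{thm:upper} in three steps. We reduce to one buyer, show that any partition of his types into chains bounds the profit, and construct a good partition.

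\subsection{Reduction to One Buyer}

For an integrable $c:Q\to[0,\infty)$, let $\OPT_i(c)$ be the optimal profit from buyer $i$ alone when the reserve is $r+c$. If $(x_i,p_i)$ satisfies \eqref{eq:ic}, then $(x_i,\,p_i-\ip{c}{x_i})$ satisfies it for the surplus $s_i-c$. Since the item is sold at most once at each quality,
\begin{equation}\label{eq:relax}
\OPT\le\E_q[c(q)]+\sum_{i}\OPT_i(c).
\end{equation}
For a number $c$, the corresponding monopoly profit at a known quality is
\[
M_i(q,c)=\sup_{z\ge c}\ (z-c)\Pr_{t_i}[s_i(t_i,q)\ge z].
\]
The next lemma combines the ex ante relaxation \citep{alaei2014} with the threshold argument of \citet{samuelcahn1984}.

\begin{lemma}\label{lem:reduce}
If $\OPT_i(c)\le\Gamma\,\E_q[M_i(q,c(q))]+\varepsilon$ for all $i$ and all integrable $c\ge0$, then $\OPT\le(1+\Gamma)\FD+n\varepsilon$.
\end{lemma}

\begin{proof}
For almost every $q$, the function $M_i(q,\cdot)$ is continuous and non-increasing on $[0,\infty)$, with values between $0$ and $\E_{t_i}[s_i(t_i,q)^+]$. Hence $c=\sum_iM_i(q,c)$ has a unique solution $c(q)\ge0$, which is integrable. By \eqref{eq:relax}, $\OPT\le(1+\Gamma)\E_q[c(q)]+n\varepsilon$.

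It remains to show that $\FD(q)\ge c(q)$. Fix $q$ and $\delta>0$, and write $c=c(q)$. Offer the item to the buyers in turn, at prices $r(q)+z_i$, where $z_i\ge c$ attains $M_i(q,c)$ up to $\delta$. Let $\rho$ be the probability that nobody buys. A sale to buyer $i$ earns $c+(z_i-c)$. He is reached with probability at least $\rho$, independently of his type. The profit is thus at least $(1-\rho)c+\rho\sum_i(M_i(q,c)-\delta)\ge c-n\delta$.
\end{proof}

\subsection{Bounding Feasible Mechanisms}

We now fix a buyer, absorb $c$ into the reserve, and drop the index $i$. This does not change the space $V$. Until Lemma~\ref{lem:discrete}, there are finitely many types $1,\dots,K$, listed in increasing order, with masses $f_k>0$ that need not sum to one. Write $u_k=\sum_{j\ge k}f_j$, and let $s_k$ be the surplus function of type $k$. For a set $S$ of types, let
\[
\mu_q(S)=\max_{k\in S}\ u_k\,s_k(q)^+,\qquad \mu_q(\emptyset)=0 .
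\]
Then $\mu_q=\mu_q(\{1,\dots,K\})$ is the monopoly profit at quality $q$.

The first lemma uses only downward incentive constraints. Its increments $g_k$ play the role of the gaps of \citet{hart2019}, and its removal of wasteful allocations follows \citet{yang2022}.

\begin{lemma}\label{lem:gap}
For every feasible $(x_k,p_k)_k$, there are functions $y_k:Q\to[0,1]$, with $y_0=0$, and numbers $g_k\ge0$ such that $\sum_kf_kp_k\le\sum_ku_kg_k$ and
\[
g_k\le\ip{s_k^+}{y_k-y_j}\qquad\text{whenever } g_k>0\text{ and }0\le j<k .
\]
\end{lemma}

\begin{proof}
Let $U_k=\ip{s_k}{x_k}-p_k$. Put $y_k=x_k\one\{s_k\ge0\}$ and $\tilde p_k=\ip{s_k}{y_k}-U_k$, so that $\tilde p_k\ge p_k$. Put $\tilde p_0=0$. For $1\le j<k$ we have $s_k\ge s_j$ and $y_j\le x_j$, so
\[
\ip{s_k}{y_j}-\tilde p_j=U_j+\ip{s_k-s_j}{y_j}\le U_j+\ip{s_k-s_j}{x_j}\le U_k .
\]
The last step is \eqref{eq:ic}. The outer inequality also holds for $j=0$, as $U_k\ge0$. Both $y_j$ and $y_k$ vanish where $s_k<0$, so $\tilde p_k-\tilde p_j\le\ip{s_k^+}{y_k-y_j}$ for $0\le j<k$.

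Let $g_k=(\tilde p_k-\max_{0\le j<k}\tilde p_j)^+$. This satisfies the displayed condition. Moreover $p_k\le\tilde p_k\le\sum_{j\le k}g_j$, and summing against $f_k$ finishes the proof.
\end{proof}

The \emph{descent} of a non-negative sequence $z=(z_1,\dots,z_\ell)$ is
\[
\Delta(z)=\sum_{j=1}^{\ell}(z_j-z_{j+1})^+,\qquad z_{\ell+1}=0 .
\]
It is subadditive and positively homogeneous, and deleting a term does not increase it. Let $\nu_z(\lambda)$ be the number of maximal runs of consecutive terms larger than $\lambda$. Each run ends at one index $j$ with $z_{j+1}\le\lambda<z_j$, so
\begin{equation}\label{eq:runs}
\Delta(z)=\int_0^{\max z}\nu_z(\lambda)\,\mathrm d\lambda .
\end{equation}

\begin{definition}[Chain]
A chain is a set $C$ of types with weights $b_k\ge u_k$, $k\in C$. Its cost at quality $q$ is the descent of the sequence $(b_ks_k(q)^+)_{k\in C}$, taken in increasing order of $k$.
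\end{definition}

\begin{lemma}\label{lem:chain}
For any partition of the types into chains, the profit of any feasible mechanism is at most the expectation over $q$ of the total cost of the chains.
\end{lemma}

\begin{proof}
Take $y_k$ and $g_k$ from Lemma~\ref{lem:gap}. In a chain $C$, let $k_1<\dots<k_\ell$ be the types with $g_k>0$. Put $k_0=0$, $z_j=b_{k_j}s_{k_j}^+$ and $z_{\ell+1}=0$. Then
\[
\sum_{k\in C}u_kg_k\le\sum_{j=1}^\ell\ip{z_j}{y_{k_j}-y_{k_{j-1}}}
=\sum_{j=1}^\ell\ip{z_j-z_{j+1}}{y_{k_j}}\le\E_q[\Delta(z(q))].
\]
As $z(q)$ is a subsequence of the sequence of $C$, its descent is at most the cost of $C$. Now sum over the chains.
\end{proof}

A chain adds up incentive constraints along a path, much as a dual flow does in \citet{cai2016}. A single chain with $b=u$ already shows that full disclosure is optimal for one buyer if every revenue curve $k\mapsto u_ks_k(q)^+$ is unimodal. In general the curves oscillate, at different places for different qualities, and one partition must serve them all.

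\subsection{Deriving the Upper Bound}

\begin{definition}[Gauge]
Let $D,\kappa\ge1$. A $(D,\kappa)$-gauge for a non-empty set $S$ of types is a positive vector $(e_k)_{k\in S}$ such that:
\begin{enumerate}
\item[(G1)] $\max_{k\in S}u_ke_k=1$;
\item[(G2)] if $s_k(q)\ge0$ for all $k\in S$, then $s_k(q)\le D\,\mu_q(S)\,e_k$ for all $k\in S$;
\item[(G3)] for every $q$ and every non-empty $C\subseteq S$, the sequence $z=(s_k(q)^+/e_k)_{k\in C}$ satisfies $\Delta(z)\le\kappa\max z$.
\end{enumerate}
\end{definition}

We obtain a gauge from a basis of maximal volume, known as a barycentric spanner \citep{awerbuch2008}.

\begin{lemma}\label{lem:gauge}
If the crossing number is at most $d$, every non-empty $S$ has a $(d+1,\ d/2+1)$-gauge.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of restrictions $\psi$ to $S$ of functions in $V$ with $0\le u_k\psi(k)\le1$ for all $k\in S$. It is compact and contains a positive constant. Its span has dimension $D'\le d+1$. In coordinates for this span, choose $\psi_1,\dots,\psi_{D'}\in\mathcal P$ to maximize the absolute value of their determinant. By Cramer's rule, every $\psi\in\mathcal P$ is a combination of them with coefficients in $[-1,1]$. They are non-negative, so $\psi\le\Psi:=\sum_j\psi_j$. In particular $\Psi>0$.

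Let $e=\Psi/\max_{k\in S}u_k\Psi(k)$, which satisfies (G1). The denominator is at most $d+1$, so $\psi\le(d+1)e$ for all $\psi\in\mathcal P$. If $s_\cdot(q)\ge0$ on $S$, then either it vanishes on $S$ or $s_\cdot(q)/\mu_q(S)\in\mathcal P$. This gives (G2).

For (G3), take $\lambda>0$ different from all terms of $z$. On $C$, the function $k\mapsto s_k(q)-\lambda e_k$ is the restriction of an element of $V$. It is positive where $z_k>\lambda$ and negative where $z_k<\lambda$. It therefore changes sign at least $2\nu_z(\lambda)-2$ times, so $\nu_z(\lambda)\le d/2+1$. Now apply \eqref{eq:runs}.
\end{proof}

Property (G2) says nothing about a quality whose surplus changes sign inside $S$. The following recursion handles such qualities, and it is the source of the logarithm.

\begin{lemma}\label{lem:partition}
Suppose that every non-empty set of types has a $(D,\kappa)$-gauge. Let $A=2\kappa\lceil\log 4D\rceil$ and $B=\min\{K,m+1\}$. Then any set $S$ of types can be partitioned into chains whose total cost at every $q$ is at most $\Gamma(A,B)\,\mu_q(S)$. If $s_\cdot(q)\ge0$ on $S$, the total cost at $q$ is at most $2A\,\mu_q(S)$.
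\end{lemma}

\begin{proof}
\emph{One step.} Let $e$ be a gauge for $S$. For $h=1,\dots,\lceil\log4D\rceil$, form the chain
\[
C_h=\{k\in S:\ 2^{-h}<u_ke_k\le2^{1-h}\},\qquad b_k=2^{1-h}/e_k .
\]
Here $u_k\le b_k<2u_k$. By (G3), the cost of $C_h$ at $q$ is at most $2\kappa\mu_q(S)$. So these chains together cost at most $A\mu_q(S)$.

Let $R$ be the set of remaining types. By (G1), $R\ne S$, and $u_ke_k\le1/(4D)$ on $R$. By (G2),
\begin{equation}\label{eq:shrink}
\mu_q(R)\le\mu_q(S)/4\qquad\text{if } s_\cdot(q)\ge0\text{ on }S .
\end{equation}

\emph{The recursion.} Each surplus is non-decreasing in the type. So we can divide $\{1,\dots,K\}$ into at most $B$ intervals, called blocks, such that each $s_\cdot(q)$ is either negative throughout a block or non-negative throughout it.

After the step above, stop if $R$ is empty, and recurse on $R$ if it lies in one block. Otherwise $R$ meets $\beta\ge2$ blocks. Cut it at a block boundary into a lower part $R^-$ and an upper part $R^+$, each meeting at most $\lceil\beta/2\rceil$ blocks, and recurse on both. The sets shrink strictly, so the recursion ends. The resulting partition is the same for all $q$. Let $\cost_q(S)$ be its total cost at $q$.

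\emph{The cost.} We claim the following for each $q$:
\begin{enumerate}
\item[(a)] if $s_\cdot(q)<0$ on $S$, then $\cost_q(S)=0$;
\item[(b)] if $s_\cdot(q)\ge0$ on $S$, then $\cost_q(S)\le2A\mu_q(S)$;
\item[(c)] if $S$ meets at most $2^\ell$ blocks, then $\cost_q(S)\le A(2+3\ell)\mu_q(S)$.
\end{enumerate}
Claim (a) is immediate. Claim (b) follows by induction on $|S|$. There are at most two recursive calls, so \eqref{eq:shrink} gives
\[
\cost_q(S)\le A\mu_q(S)+2\cdot2A\cdot\mu_q(S)/4=2A\mu_q(S).
\]

We prove (c) by induction on $\ell$. For $\ell=0$ it follows from (a) and (b). Let $\ell\ge1$. If $R$ is empty or lies in one block, the cost is at most $3A\mu_q(S)$. Otherwise, consider the surplus of the lowest type in $R^+$. If it is non-negative, then (b) applies to $R^+$. If it is negative, then (a) applies to $R^-$. Either way, one part costs at most $2A\mu_q(S)$, and the other meets at most $2^{\ell-1}$ blocks. Hence
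\[
\cost_q(S)\le\bigl(A+2A+A(2+3(\ell-1))\bigr)\mu_q(S)=A(2+3\ell)\mu_q(S).
\]
Taking $\ell=\lceil\log B\rceil$ completes the proof.
\end{proof}

The next lemma, proved in Appendix~\ref{app:main}, passes to arbitrary type distributions. Let $u(t)$ be the probability that the type is at least $t$, and let $M(q)=\sup_{z\ge0}z\Pr_t[s(t,q)\ge z]$.

\begin{lemma}\label{lem:discrete}
Suppose that the hypothesis of Lemma~\ref{lem:partition} holds for every finite selection of types and masses. For any type distribution, any feasible $(x,p)$, any $\lambda>1$ and any integer $J\ge1$,
\[
\E_t\bigl[p(t)\one\{u(t)>\lambda^{-J}\}\bigr]\le\lambda\,\Gamma(A,\min\{J,m+1\})\,\E_q[M(q)].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $i$ and $c$. Lemma~\ref{lem:gauge} provides gauges with $2\kappa\lceil\log4D\rceil=A_d$. If $K$ is finite, Lemmas~\ref{lem:chain} and~\ref{lem:partition} give
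\[
\OPT_i(c)\le\Gamma(A_d,B)\,\E_q[M_i(q,c(q))].
\]
If $K$ is infinite, the same bound follows from Lemma~\ref{lem:discrete} by letting $J\to\infty$ and then $\lambda\to1$, since $u(t)>0$ almost surely. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{A Matching Lower Bound}

The instance has many ordinary qualities with different reserves, and one special quality with a nonlinear value. The seller charges almost nothing for the special quality, but she withholds it with a small probability that depends on the report. This risk separates the types, and she collects her profit on the ordinary qualities.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $W=2^L$, $K=WL$ and $\theta=2^{1/(\gamma-1)}\ge2$. Put $t_k=\theta^k$ for $k\ge0$, so that $t_k^\gamma=2^kt_k$. The types are $t_1,\dots,t_K$. Write $k=aL+j$, with group $a\in\{0,\dots,W-1\}$ and position $j\in\{1,\dots,L\}$. Define the distribution by
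\[
u_k=\Pr[t\ge t_k]=\frac{t_1}{2^{aL}\,t_k}.
\]
Then $u_1=1$ and $u_{k+1}\le u_k/2$, so $f_k\ge u_k/2$.

The special quality has value $t^\gamma$, reserve $0$ and weight $1$. For each group $a$, there is an ordinary quality $a$ with value $t$, reserve $t_{aL}$ and weight $2^{aL}$. Probabilities are proportional to weights. Throughout the proof, we multiply expected payoffs by the total weight.

\emph{Full disclosure.} The special quality yields $\max_ku_k2^kt_k=t_1W$. Quality $a$ has positive surplus only for types in groups $a$ and above, and for these $2^{aL}u_kt_k\le t_1$. Hence $0<\FD\le2t_1W$.

\emph{Persuasion.} A buyer who reports $k=aL+j$ is asked to buy with probability $1$ at quality $a$, with probability $1-2^{-j}/8$ at the special quality, and never otherwise. His net payment is $2^{aL}t_k/8$.

Consider the true type $k=aL+j$, and put $w=2^{aL}t_k$, so that $t_k^\gamma=2^jw$. His utility from reporting position $j'$ in his own group is
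\[
t_k^\gamma+w\left(1-\theta^{-j}-\frac{2^{\,j-j'}+\theta^{\,j'-j}}{8}\right).
\]
The numerator equals $2$ when $j'=j$ and exceeds $2$ otherwise. So the truthful report is strictly best within the group, and it gives at least $t_k^\gamma+w/4>0$.

A report in a lower group $a'$ gives at most $t_k^\gamma+2^{a'L}t_k\le t_k^\gamma+w/8$, as $L\ge3$. A report in a higher group $a'$ gives at most $t_k^\gamma$, as $t_k\le t_{a'L}$. The mechanism is therefore feasible. Its profit is at least
\[
\sum_{k=1}^K\frac{u_k}{2}\cdot\frac{2^{aL}t_k}{8}=\frac{t_1WL}{16}\ge\frac{L}{32}\,\FD.\qedhere
\]
\end{proof}

Part (ii) replaces the reserves with competition from other buyers. Its proof is in Appendix~\ref{app:main}.

\section{Generalizations}\label{sec:gen}

\subsection{Continuous Distributions}

When both $m$ and $K$ are infinite, a bound on the surplus takes their place.

\begin{theorem}\label{thm:cont}
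Suppose that every $v_i$ has crossing number at most $d$, that $s_i\le H$ for all $i$, and that $\FD>0$. Let $J=\lceil\log(2nH/\FD)\rceil$. Then
\[
\OPT\le\bigl(2+2\Gamma(A_d,J)\bigr)\FD=O\bigl(A_d\log\log(4nH/\FD)\bigr)\,\FD .
\]
The double logarithm is necessary already for $n=1$ and $d=2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:discrete} with $\lambda=2$. Types with $u(t)\le2^{-J}$ have probability at most $2^{-J}$, and their net payments are at most $H$ by individual rationality. So Lemma~\ref{lem:reduce} applies with factor $2\Gamma(A_d,J)$ and $\varepsilon=2^{-J}H\le\FD/n$.

For the last claim, take $\gamma=2$ in Theorem~\ref{thm:lower}(i), with $H=4^K$. The total weight is at most $2^K$, so the unscaled $\FD$ is at least $2^{-K}$. Hence $\log\log(4H/\FD)\le\log(3K+2)=O(L)$.
\end{proof}

\subsection{General Utility Functions}

Families such as $t^q$, with $q$ ranging over an interval, have no finite crossing number. A pairwise condition is enough for them.

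\begin{definition}[Ordered by Curvature]
A valuation $v_i$ is ordered by curvature if it is strictly increasing in the type and, for all $q$ and $q'$, the function $v_i(\cdot,q')$ is a convex or a concave transformation of $v_i(\cdot,q)$.
\end{definition}

For smooth valuations with $\partial_tv>0$ on an interval, this says that each ratio $\partial_tv(t,q')/\partial_tv(t,q)$ is monotone in $t$. Examples with $t,q>0$ include $\alpha(q)t^q$ for $\alpha>0$, $\log(t+q)$, and $(t^\rho+q^\rho)^{1/\rho}$ for $\rho\neq0$.

\begin{theorem}\label{thm:curv}
If every $v_i$ is ordered by curvature, the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:cont} hold without the assumption on the crossing number, with $12$ in place of $A_d$.
\end{theorem}

The instance of Theorem~\ref{thm:lower}(i) is ordered by curvature, so these bounds are also tight. With no structure beyond monotonicity, the dependence on $K$ becomes linear, and we can find its leading constant.

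\begin{theorem}\label{thm:general}
For arbitrary non-decreasing valuations, any number of buyers and finite $K$,
\[
\OPT\le\bigl(K/4+\sqrt K+1\bigr)\FD .
\]
For every $K$ and $\varepsilon>0$, there is an instance with one buyer, $K$ types, $2^K$ qualities and $r\equiv0$ in which $\OPT/\FD\ge K/4-\varepsilon$.
\end{theorem}

Both proofs are in Appendix~\ref{app:gen}. A valuation on $d+1$ types has crossing number at most $d$. So Theorem~\ref{thm:general} also shows that the dependence on $d$ in Theorem~\ref{thm:upper} is optimal up to factors logarithmic in $d$.

\section{Discussions}\label{sec:dis}

\subsection{Information Discrimination}

\citet{fan2024} speak of second-degree information discrimination when the experiment depends on the reported types. Announcing the quality needs no such dependence, so our ratios measure what discrimination adds to it.

A large gain requires that different qualities become worth selling to a buyer at different types. Reserves have this effect in Theorem~\ref{thm:lower}(i), and uneven competition has it in part (ii). If both causes are absent, the logarithm disappears.

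\begin{proposition}\label{prop:common}
Suppose that all buyers have the same finite type set and the same valuation $v$, with $v(t,q)\ge r(q)$ everywhere. Their type distributions may differ. Then $\OPT\le(2+4A)\FD$, where $A=A_d$ if $v$ has crossing number at most $d$, and $A=12$ if $v$ is ordered by curvature.
\end{proposition}

The proof is in Appendix~\ref{app:dis}.

\subsection{Information Structure}

In Theorem~\ref{thm:lower}(i), the probability of being offered the special quality rises within each group and falls back at the start of the next. The first type of the next group accepts this drop because his offer pools the special quality with a new ordinary one. The seller thus uses the same screening instrument again in every group. After disclosure she cannot do so, because the allocation at each quality must then be monotone in the type.

\subsection{Connection with Multi-Item Auctions}

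For finite $Q$, treat each quality $q$ as a good with value $\Pr[q]\,v_i(t_i,q)$ and production cost $\Pr[q]\,r(q)$. Then $\OPT$ is the optimal profit from additive buyers, and $\FD$ is the profit from selling separately. So consider independent additive buyers whose values for $m$ goods are non-decreasing polynomials of degree at most a fixed $d\ge2$ in a one-dimensional type. Our theorems show that, with arbitrary per-good costs, separate selling loses a factor $\Theta(\log m)$ in the worst case.

\section{Conclusion}

We determined the order of the worst-case gain from persuasion over full disclosure, for independent one-dimensional types and monotone valuations. The gain is logarithmic in the number of qualities or types for every fixed crossing number above one, and for valuations ordered by curvature. Without such structure it is asymptotic to a quarter of the number of types. Our results do not give the optimal mechanism in closed form. They also leave open whether the effects of $d$ and of the logarithm multiply, as in our upper bound, or only add.

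\appendix
\section*{Appendix}

\section{Omitted Proofs in Section~\ref{sec:form}}\label{app:form}

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
(i) We use three facts about the ironed virtual value $\bar\phi$ of a value $w$, from \citet{myerson1981} for densities and \citet{elkind2007} for finite supports. First, an incentive compatible and individually rational rule with utility $wX-P$ and $X\ge0$ has $\E[P]\le\E[\bar\phi X]$. Second, the optimal auction with reserve value $r$ has profit $\E[\max_i(\bar\phi_i-r)^+]$. Third, $\alpha w+\beta$ has ironed virtual value $\alpha\bar\phi+\beta$ when $\alpha\ge0$.

Let $\bar\phi_i$ be the ironed virtual value of $h_i(t_i)$. Apply the first fact with $X=\ip{\alpha_i}{x_i}$ and $P=p_i-\ip{\beta_i-r}{x_i}$, averaging over types with the same value of $h_i$. This gives
\[
\sum_i\E[p_i]\le\E\Bigl[\sum_i\pi_i\,(\alpha_i\bar\phi_i+\beta_i-r)\Bigr]\le\E\Bigl[\max_i(\alpha_i\bar\phi_i+\beta_i-r)^+\Bigr].
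\]
By the other two facts, the right side equals $\FD$.

(ii) There are qualities $a,b$ and types $t_1<t_2<t_3$ for which the positive ratios
\[
\rho_q=\frac{v(t_3,q)-v(t_2,q)}{v(t_2,q)-v(t_1,q)}
\]
satisfy $\rho_a>\rho_b$. Give $a$ and $b$ probabilities inversely proportional to the denominators. Fix $\eta>0$ and put $\sigma=\eta(1+\rho_a)/(1+\rho_b)>\eta$. Choose the reserves so that, up to a common positive factor, the probability-weighted surpluses of the three types are
\[
(\sigma,\ \sigma+1,\ \sigma+1+\rho_a)\ \text{ at } a,\qquad(\eta,\ \eta+1,\ \eta+1+\rho_b)\ \text{ at } b .
\]
Let the tail probabilities of the types be $1$, $\eta/(\eta+1)$ and $\eta/(\eta+1+\rho_b)$. At $b$, each of the three posted prices earns $\eta$. At $a$, the lowest and highest earn $\sigma$, and the middle one earns less. So $\FD=\sigma+\eta$.

Put $\delta=\rho_b/\rho_a<1$. Offer the allocations $(\delta,0)$, $(0,1)$ and $(1,1)$ of $(a,b)$, at net payments
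\[
\delta\sigma,\qquad \eta+1-\delta,\qquad(\eta+1-\delta)+(\sigma+1+\rho_a).
\]
Type $t_1$ gets $0$ from the first option and less from the others. Type $t_2$ gets $\delta$, $\delta$ and $\delta-\rho_a$. Type $t_3$ gets $\delta+\rho_b$ from each. So assigning option $k$ to type $t_k$ is feasible. The profit is $\sigma+\eta+\delta(\sigma-\eta)/(\eta+1)>\FD$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:discrete}}

\begin{proof}
The set $\{t:u(t)\le z\}$ is an increasing union of upper tails, each of probability at most $z$. So it has probability at most $z$.

For $j=1,\dots,J$, let $Z_j=\{t:\lambda^{-j}<u(t)\le\lambda^{1-j}\}$ and $f_j=\Pr[Z_j]$, and discard the indices with $f_j=0$. The sets $Z_j$ are intervals of types in increasing order. Choose $\tau_j\in Z_j$ with $p(\tau_j)\ge\E[p\mid Z_j]$. The mechanism remains feasible on the types $\tau_j$ with masses $f_j$, and its profit there is at least the left side of the lemma.

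The tail mass at $\tau_j$ is at most $\lambda^{1-j}<\lambda u(\tau_j)$. By monotonicity, $u(\tau_j)s(\tau_j,q)^+\le M(q)$. So the finite instance has $\mu_q\le\lambda M(q)$, and Lemmas~\ref{lem:chain} and~\ref{lem:partition} give the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

\begin{proof}
Use the notation and type distribution of part (i) with $\gamma=2$, so that $t_k=2^k$. Let $n_a=1/u_{aL+1}=4^{aL}$, and take $n=n_{W-1}$ independent buyers with this distribution.

For each $a$, partition the buyers into teams of size $n_a$. Each such team has a quality of weight $2^{aL}$, which a member $i$ values at $t_i$ and everyone else values at $0$. Each buyer $i$ also has a special quality of weight $1$, which he values at $t_i^2$ and everyone else values at $0$. All reserves are zero. We again multiply expected payoffs by the total weight.

\emph{Persuasion.} The qualities that a given buyer values form a copy of those in part (i). On these, give him half of the interim allocation of part (i), and charge him half of the gross expected payment. Halving both preserves \eqref{eq:ic}. Gross payments in part (i) are at least net payments, so the profit is at least $nt_1WL/32$.

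We must check that these interim allocations can be realized. There is no contention for a special quality. At the quality of a team of level $a$, call a member eligible if his report lies in group $a$. Each member is eligible with probability at most $1/n_a$. As in \citet{alaei2014}, visit the members in order, and let $\omega$ be the probability that the item is still unassigned when a member is reached. If he is eligible and the item is unassigned, give it to him with probability $1/(2\omega)$. Inductively, each earlier member receives it with probability at most $1/(2n_a)$, so $\omega\ge1/2$. By independence, an eligible member receives it with probability exactly $1/2$.

\emph{Full disclosure.} Fix the quality of a team of level $a$. Apply \eqref{eq:relax} to this single quality with $c=t_{aL}$. For one buyer and a known quality, a posted price is optimal, so the profit is at most
\[
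t_{aL}+n_at_12^{-aL}\le2n_at_12^{-aL}.
\]
After weighting, the $n/n_a$ teams of level $a$ yield at most $2nt_1$ in total. The special qualities yield $nt_1W$. Hence $0<\FD\le3nt_1W$, and the ratio is at least $L/96$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:gen}}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:curv}}

\begin{proof}
The crossing number entered only through Lemma~\ref{lem:gauge}. So it suffices to give a $(2,2)$-gauge for every $S$, which yields $A=12$. If $S=\{k\}$, take $e_k=1/u_k$. Otherwise let $l=\min S$, and define
\[
h_q(k)=s_k(q)-s_l(q),\qquad \omega_q=\max_{k\in S}u_kh_q(k)>0,\qquad
e_k=\max\Bigl\{\frac1{u_l},\ \sup_{q}\frac{h_q(k)}{\omega_q}\Bigr\}.
\]
Then $u_ke_k\le1$, with equality at $l$, which is (G1).

If $s_l(q)\ge0$, then $s_l(q)\le\mu_q(S)/u_l\le\mu_q(S)e_k$ and $h_q(k)\le\omega_qe_k\le\mu_q(S)e_k$. Adding these gives (G2) with $D=2$.

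For (G3), fix $q$ and write $z_k=h_q(k)$. We claim that for all $a\ge0$ and $\lambda>0$, the set $\{k\in S:z_k-a\ge\lambda e_k\}$ is an interval of $S$. Let $I=\{k\in S:z_k-a\ge\lambda/u_l\}$, which is an upper interval on which $z_k>0$. The set in question is the intersection over $q'$ of the sets
\[
I_{q'}=\{k\in I:\ z_k-a\ge\lambda h_{q'}(k)/\omega_{q'}\}.
\]
By assumption, $\lambda h_{q'}(k)/\omega_{q'}=\varphi(z_k)$ for a convex or concave $\varphi$ with $\varphi(0)=0$. If $\varphi$ is convex, then $z-a-\varphi(z)$ is concave. If $\varphi$ is concave, then $1-a/z-\varphi(z)/z$ is non-decreasing for $z>0$. In both cases $I_{q'}$ is an interval, and the claim follows.

By the claim and \eqref{eq:runs}, every subsequence of $((z_k-a)^+/e_k)_k$ has descent equal to its maximum. If $s_l(q)<0$, this proves (G3) with $a=-s_l(q)$. If $s_l(q)\ge0$, write
\[
s_k(q)/e_k=s_l(q)/e_k+z_k/e_k .
\]
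The first term is non-increasing in $k$, and the second is the case $a=0$. On any $C\subseteq S$, each term has descent equal to its own maximum, which is at most the maximum of the sum. Subadditivity gives (G3) with $\kappa=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:reduce}, it suffices to bound the profit from one buyer with $K$ types by $(K/4+\sqrt K)\E_q[\mu_q]$. Take $y_k$ and $g_k$ from Lemma~\ref{lem:gap}. Since $(y_k-y_j)^+\le y_k(1-y_j)$, we have
\[
u_kg_k\le\E_q[\mu_q\,y_k(1-y_j)]\qquad\text{for all }0\le j<k .
\]
Let $\delta=K^{-1/2}$, $w_1=y_0=0$ and $w_{k+1}=w_k+\delta(y_k-w_k)$. Each $w_k$ is a convex combination of $y_0,\dots,y_{k-1}$ with coefficients independent of $q$. Therefore $u_kg_k\le\E_q[\mu_q\,y_k(1-w_k)]$.

With $\Phi(w)=w-w^2/2$, the following identity holds at each $q$:
\[
y_k(1-w_k)=w_k(1-w_k)+\frac{\Phi(w_{k+1})-\Phi(w_k)}{\delta}+\frac{\delta}{2}(y_k-w_k)^2 .
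\]
As $0\le\Phi\le1/2$ on $[0,1]$, the sum over $k$ is at most $K/4+1/(2\delta)+K\delta/2=K/4+\sqrt K$.

\emph{Lower bound.} We use types of rapidly growing scale, as \citet{briest2015} and \citet{hart2019} do. Let $q$ be uniform on $\{0,1\}^K$ and let $\theta>1$. For $k=1,\dots,K$, put
\[
v(k,q)=\sum_{l\le k}q_l\theta^l,\qquad u_k=\theta^{1-k}.
\]
A buyer who reports $j$ is asked to buy exactly when $q_j=1$, at price $\theta^j/2$. Type $k$ gets utility $\frac14\sum_{l\le k}\theta^l$ from every report $j\le k$, and less from every $j>k$. So the mechanism is feasible.

Since $f_k\ge(1-1/\theta)u_k$, the profit is at least $K(\theta-1)/4$. On the other hand, $\FD\le\max_ku_k\sum_{l\le k}\theta^l\le\theta^2/(\theta-1)$. The ratio is at least $(K/4)(1-1/\theta)^2$, which tends to $K/4$ as $\theta\to\infty$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:dis}}\label{app:dis}

\subsection{Proof of Proposition~\ref{prop:common}}

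\begin{proof}
Let $\tau$ be the largest type with $\Pr[\max_it_i\ge\tau]\ge1/2$, and put $c(q)=v(\tau,q)-r(q)\ge0$. Posting the price $v(\tau,q)$ shows that $\FD(q)\ge c(q)/2$.

Next, visit the buyers with $M_i(q,c(q))>0$ in turn, and offer each the price that attains $M_i(q,c(q))$. Only types above $\tau$ accept, so each of these buyers is reached with probability at least $1/2$. Hence $\FD(q)\ge\frac12\sum_iM_i(q,c(q))$.

With reserve $r+c$, the surplus is $v(t,q)-v(\tau,q)$. Types below $\tau$ form a chain of zero cost. The other types have non-negative surplus at every quality. So Lemma~\ref{lem:chain} and the last statement of Lemma~\ref{lem:partition} give $\OPT_i(c)\le2A\,\E_q[M_i(q,c(q))]$. Substituting into \eqref{eq:relax} yields $\OPT\le(2+4A)\FD$.
\end{proof}

\end{document}
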